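# Online Learning with Sleeping Experts under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for stochastic sleeping experts with feedback graphs either assume that the losses are independent of the awake set, or learn each of the possibly exponentially many awake sets separately. We determine the cost of not knowing whether independence holds. Against the best expert of each awake set, the cost is only logarithmic. We give an efficient algorithm with regret $\widetilde O\big(\sqrt{T\min\{K(s+1),\sum_A\alpha_A\}}\big)$, where $K$ is the number of experts, $s$ is the unknown number of awake sets on which independence fails, and $\alpha_A$ is the independence number of the graph of awake set $A$. Against the weaker benchmark of the best ranking, such adaptation is impossible. On graphs of independence number $\alpha$, regret $B$ under independence can force ranking regret $\Omega(\alpha KT/B)$ under i.i.d. dependence, and we match this trade-off up to logarithmic factors. The lower bound holds for all algorithms. It also shows that i.i.d. dependence alone makes the ranking regret as large as it is against an adversary, up to logarithmic factors.

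## 1. Introduction

In online learning with sleeping experts, only some of the $K$ experts can be selected in each round (Kleinberg et al., 2010). In online learning with feedback graphs, selecting an expert reveals the losses of its out-neighbors in a graph (Mannor & Shamir, 2011; Alon et al., 2015). Cortes et al. (2019) combined the two models and showed that the problem changes character when the losses depend on the awake set.

Under independence, an observation made in one awake set is valid in all others, and regret $\widetilde O(\sqrt{KT})$ is attainable over $T$ rounds. Under dependence, pooled observations are biased. Cortes et al. therefore gave two algorithms: AUER-N pools all observations, while UCB-SLG treats each of the $p$ awake sets as a separate problem. The first can suffer linear regret when its assumption fails. The second pays for $p$, which can be exponential in $K$. Later work has improved the rates under stochastic availability (Schneider & Zimmert, 2023; Soni et al., 2026) and introduced a notion of internal regret that covers dependence (Gaillard et al., 2023).

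A learner rarely knows which scenario it faces. A product may be out of stock by accident, or because of a surge in demand that also changes the value of the remaining products. Testing for this is costly, since it requires playing experts that appear to be bad. We ask whether one algorithm can be optimal in both scenarios.

The answer depends on the benchmark. For bandit feedback, the worst-case rates are as follows, up to logarithmic factors.

| Benchmark | Independent | Dependent | Dependent, for an algorithm that is optimal under independence |
|---|---|---|---|
| Best expert of each awake set | $\sqrt{KT}$ | $\sqrt{KpT}$ | $\sqrt{KpT}$ |
| Best ranking | $\sqrt{KT}$ | $K\sqrt T$ | $K^{3/2}\sqrt T$ |

Thus adaptation is free for the stronger benchmark and polynomially expensive for the weaker one. In the first row, our algorithm in fact pays only for the awake sets on which independence fails, without knowing which they are or how many. In the second row, we obtain the entire trade-off curve. To our knowledge, even the entry $K\sqrt T$ is new as a lower bound for i.i.d. data: the bound of Kleinberg et al. (2010) uses awake sets that change systematically over time.

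The closest earlier work concerns model selection. Marinov & Zimmert (2021) found the Pareto frontier for general finite policy classes. Their matching lower bounds require either an adaptive adversary or a proper learner, which chooses its policy before seeing the context. For unrestricted learners and i.i.d. data they prove an impossibility result without a matching trade-off. Our lower bound needs neither restriction, and it is tight in both the number of experts and the independence number. Chatterji et al. (2020) adapt between context-free and linear contextual bandits under additional assumptions on the contexts. Bilodeau et al. (2022) and Liu et al. (2024) show that adapting to a conditional independence in causal bandits has an unavoidable price.

Section 2 defines the model. Section 3 treats the best expert of each awake set, and Section 4 the best ranking. All proofs are in the appendix.

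## 2. Preliminaries

There are $K\ge2$ experts and a known horizon $T\ge2$. Each nonempty $A\subseteq[K]$ has a fixed directed graph $G_A$ with vertex set $A$ and all self-loops. Its independence number $\alpha_A$ is the largest number of vertices with no edge between any two of them. Bandit feedback is the case where there are only self-loops.

An *environment* is a distribution over pairs $(A,\ell)$ with $\ell\in[0,1]^K$. In round $t$, a pair $(A_t,\ell_t)$ is drawn from it independently of the past. The learner sees $A_t$ and $G_{A_t}$, selects $I_t\in A_t$, and observes $\ell_t(i)$ for the out-neighbors $i$ of $I_t$. The environment is *independent* if $A$ and $\ell$ are independent.

Let $\mathcal A$ be the family of awake sets of positive probability, and let $p=|\mathcal A|$. Write $\nu_A(i)=\mathbb E[\ell(i)\mid A]$ and $\nu_A^*=\min_{i\in A}\nu_A(i)$. The *generalized sleeping regret* of Cortes et al. (2019) is
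$$R_T^{\rm gen}=\mathbb E\sum_{t=1}^T\big(\nu_{A_t}(I_t)-\nu^*_{A_t}\big).$$
For a ranking $\sigma$ of the experts, let $\sigma(A)$ be its first expert in $A$. The *ranking regret* of Kleinberg et al. (2010) is
$$R_T^{\rm rank}=\max_\sigma\ \mathbb E\sum_{t=1}^T\big(\nu_{A_t}(I_t)-\nu_{A_t}(\sigma(A_t))\big).$$
Always $R_T^{\rm rank}\le R_T^{\rm gen}$. In an independent environment they coincide, and we call both the regret.

A family of awake sets is *homogeneous* if there is one vector $\mu\in[0,1]^K$ with $\nu_A(i)=\mu_i$ for every $A$ in the family and every $i\in A$. Let $s$ be the smallest number of sets whose removal makes $\mathcal A$ homogeneous. We call these sets *exceptional*. Independence implies $s=0$, and $s<p$ always holds. The exceptional sets may carry almost all of the probability.

Logarithms are natural unless indicated, and $\widetilde O$ hides powers of $\log(KT)$.

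## 3. Generalized sleeping regret

Our algorithm pools observations over a family of awake sets until it finds evidence against pooling, and then splits the family. It uses a *hierarchy*: a rooted tree whose nodes are families of subsets of $[K]$. The root contains all subsets, and the children of a node partition it. Let $H$ be the largest number of nodes on a root-to-leaf path, and set
$$\Lambda=2\log(2KHT),\qquad \epsilon_j=\sqrt{32\Lambda/2^j}\quad(j=0,1,\dots).$$

### 3.1. The ELIM subroutine

The building block is an elimination rule in the style of Cohen et al. (2016) and Wen et al. (2024). Along with an expert, it returns a *bracket* $[L,U]$ meant to contain both $\nu_A^*$ and the mean loss of that expert. A query does not change its state.

> **Algorithm 1: ELIM**
>
> **Init:** $Q_i=0$ and $[\mu_i^-,\mu_i^+]=[0,1]$ for all $i$.
>
> **Query** with awake set $A$:
> 1. Let $A'=\{i\in A:\mu_i^-\le\min_{k\in A}\mu_k^+\}$, $q=\min_{i\in A'}Q_i$, and $A''=\{i\in A':Q_i=q\}$.
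> 2. Recommend an expert $I\in A''$ with the most out-neighbors in $A''$.
> 3. Report the level $\lfloor\log_2(q+1)\rfloor$ and the bracket $[\min_{i\in A}\mu_i^-,\ \mu_I^+]$.
>
> **Update** after $I$ is played, for each out-neighbor $i$ of $I$:
> 1. Increment $Q_i$ and update the empirical mean $\widehat\mu_i$.
> 2. Intersect $[\mu_i^-,\mu_i^+]$ with $[\widehat\mu_i-\sqrt{\Lambda/Q_i},\ \widehat\mu_i+\sqrt{\Lambda/Q_i}]$. If the result is empty, keep a single point of the old interval instead.

The cost of running ELIM on a family $\mathcal V$ of awake sets is governed by
$$\kappa(\mathcal V)=\min\Big\{K,\ \sum_{A\in\mathcal V}\lceil4\alpha_A\log K\rceil\Big\},$$
which is monotone and subadditive in $\mathcal V$.

### 3.2. The AUDIT algorithm

At any time, the *open* nodes partition the awake sets. An open node $v$ has a pooled copy $E_{v,v}$ of ELIM, and a local copy $E_{v,u}$ for each proper descendant $u$. Disjoint brackets from two copies are evidence that $v$ is not homogeneous.

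Training every local copy would cost as much as learning every awake set. Each local copy therefore has an *allowance*, which limits its number of updates at each level. In the $n$th round handled by $v$, one copy has its allowance raised to at least $m$ with probability $1/\sqrt{mn}$. Such an allowance costs about $\sqrt{\kappa m}$, so the expected cost of the round is about $\sqrt{\kappa/n}$, however many copies there are.

Random exploration at several scales was used to detect changes in time by Auer et al. (2019), Wei & Luo (2021) and Zhang (2026). We use it across awake sets, and our two tests are analogues of those of Wei & Luo.

> **Algorithm 2: AUDIT**
>
> **Init:** Open the root. Whenever a node $v$ is opened, set $n_v=W_v=0$ and $a_{v,v}=T$, and set $a_{v,u}=0$ for its proper descendants $u$. All copies $E_{v,u}$ start fresh and are created on first use.
>
> **For** $t=1,\dots,T$:
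> 1. Let $v$ be the open node containing $A_t$. Increment $n_v$.
> 2. Draw $u$ uniformly from the nodes containing $A_t$ in the subtree of $v$, including $v$. Draw $\omega$ uniformly from $(0,1]$.
> 3. Set $a_{v,u}\leftarrow\max\{a_{v,u},\min\{T,1/(n_v\omega^2)\}\}$. Query $E_{v,v}$ and $E_{v,u}$.
> 4. If $E_{v,u}$ has had at most $a_{v,u}-1$ updates at the level it reports, follow it and update it. Otherwise follow $E_{v,v}$ and update nothing.
> 5. Add $\ell_t(I_t)-U_t$ to $W_v$, where $U_t$ is the upper end of the bracket of the copy followed.
> 6. Raise an alarm if the two brackets are disjoint or $W_v>\sqrt{\Lambda n_v}$. On an alarm, unless $v$ is a leaf, close $v$ and open its children.

A *pruning* is a set of nodes that meets every root-to-leaf path exactly once. In the next theorem, the homogeneity of a node and its value of $\kappa$ refer only to those of its sets that occur among $A_1,\dots,A_T$.

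**Theorem 1** *Fix a hierarchy and condition on $A_1,\dots,A_T$. For every pruning $\mathcal P$ into homogeneous nodes, the generalized sleeping regret of* AUDIT *is*
$$O\Big(H^2\Lambda^{3/2}\sqrt{T\textstyle\sum_{\lambda\in\mathcal P}\kappa(\lambda)}\Big).$$

The hierarchy can encode prior knowledge about the source of the dependence, but none is needed. Give each awake set, when it is first seen, an independent uniform string of $\lceil3\log_2T\rceil$ bits. Let the nodes be the families of sets that share a prefix. We call this the *random hierarchy*.

**Theorem 2** *With the random hierarchy,* AUDIT *takes time polynomial in $K$ and $\log T$ per round, and in every environment*
$$R_T^{\rm gen}=O\Big(\log^4(KT)\sqrt{T\min\Big\{K(s+1),\ \textstyle\sum_{A\in\mathcal A}\alpha_A\Big\}}\Big).$$

The algorithm is given neither $s$ nor $\mathcal A$. For the abstention graphs of Cortes et al. (2019), $\alpha_A=1$ and the bound is $\widetilde O(\sqrt{T\min\{K(s+1),p\}})$.

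The following lower bound is a direct sum of the usual construction for feedback graphs (Mannor & Shamir, 2011).

**Theorem 3** *Let $\mathcal A$ be any family of sets of size at least two, with any graphs, and let $T\ge K^2\sum_{A\in\mathcal A}\alpha_A$. Every algorithm has $R_T^{\rm gen}=\Omega\big(\sqrt{T\sum_{A\in\mathcal A}\alpha_A}\big)$ in some environment supported on $\mathcal A$. If the sets are disjoint, this environment can be chosen independent.*

Hence, for large $T$ and up to logarithmic factors, Theorem 2 is optimal in three senses.

- Under unrestricted dependence, it is optimal for every such family and all graphs.
- Under independence, it attains the worst-case rate $\sqrt{KT}$, which disjoint pairs force whatever the graphs are.
- With bandit feedback, it is optimal for every $1\le s\le 2^{K-2}$, as is seen by taking $s$ sets of size greater than $K/2$.

Theorem 3 of Cortes et al. (2019) is printed with each awake set's term multiplied by the probability of that set. This would remove the dependence on $p$ and contradict the lower bound above. The factor should be dropped, because the counters in that proof advance only in rounds where the set occurs.

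## 4. Ranking regret

When $s$ and $p$ are both very large, the generalized sleeping regret cannot be made small, and the best ranking is the natural benchmark. Exponential weights over rankings have ranking regret $\widetilde O(\sqrt{\alpha KT})$ in every environment, where $\alpha=\max_A\alpha_A$. We show that this guarantee cannot in general be combined with regret $\widetilde O(\sqrt{KT})$ under independence.

### 4.1. Lower bound

Fix a directed graph $G$ on $[K]$ with all self-loops, and let $G_A$ be the subgraph induced by $A$. Let $\beta(G)$ be the largest value of $|C||J|$ over disjoint sets $C,J\subseteq[K]$ such that:

- $J$ is an independent set;
- no edge leads from $C$ to $J$;
- $|C|\ge c_0\log K$, where $c_0$ is a sufficiently large universal constant.

If there are no such sets, let $\beta(G)=0$.

**Theorem 4** *There is a universal constant $c>0$ such that the following holds for every graph $G$, every $T\ge K^{22}$ and every $B\ge\sqrt T$. If an algorithm has regret at most $B$ in every independent environment, then in some environment*
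$$R_T^{\rm rank}\ \ge\ c\,\frac{\beta(G)\,T}{B}.$$
*In that environment, one ranking selects an optimal expert from every awake set. In particular, every algorithm has $R_T^{\rm rank}\ge c\sqrt{\beta(G)T}$ in some environment.*

For large $K$, we have $\beta(G)=\Omega(\alpha K)$ for bandit feedback and for a disjoint union of $\alpha\ge2$ equal cliques. The same holds for a clique together with $\alpha-1\ge 1$ isolated vertices, which covers every value $2\le\alpha\le K$.

In the construction, each awake set consists of $J$ and a random subset $x\subseteq C$ of logarithmic size. The experts of $J$ are slightly worse than those of $C$, with one exception: a hidden $i\in J$ is better whenever $x$ lies inside a hidden half $S$ of $C$. A ranking exploits this by listing $C\setminus S$ first and $i$ next. This encoding of a conjunction is due to Kanade & Steinke (2014), who used it to prove computational hardness.

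The difficulty is that the learner sees $x$ before deciding whether to sample $i$, so it might steer its samples toward subsets of $S$. We show that with very high probability the likelihood ratio between dependence and independence never exceeds two. We also show that this remains true when the prior on $S$ is conditioned to contain any given $x$. This second statement rules out steering and gives a bound with no logarithmic loss. Truncating likelihood ratios, as we do, is a standard device in detection theory (e.g., Ingster et al., 2010).

### 4.2. The DUEL algorithm

The matching algorithm splits the rounds at random between ELIM and a graph version of Exp4 (Auer et al., 2002; Alon et al., 2015), which has ELIM as one of its advisers. If Exp4 does significantly better, independence is refuted and Exp4 takes all remaining rounds. Here $\Lambda$ is defined with $H=1$.

> **Algorithm 3: DUEL**, with parameter $B$
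>
> **Init:** Start a copy of ELIM. The advisers are this copy, with weight $1/2$, and the rankings, with weight $1/(2\cdot K!)$ each. Set $\eta=B/(\alpha T)$ and $W=0$.
>
> **For** $t=1,\dots,T$:
> 1. If $W$ has never exceeded $42\sqrt{\Lambda KT}$, draw a uniform sign $\chi_t$. Otherwise set $\chi_t=-1$.
> 2. If $\chi_t=1$, follow ELIM and update it.
> 3. If $\chi_t=-1$, let $\bar p_t(i)$ be the normalized weight of the advisers recommending $i$. Draw $I_t$ from $p_t(i)=(1-1/T)\bar p_t(i)+1/(T|A_t|)$, $i\in A_t$. Let $\widehat\ell_t(i)=\ell_t(i)\mathbb I\{I_t\to i\}/\sum_{k\to i}p_t(k)$. Multiply the weight of each adviser recommending $i$ by $e^{-\eta\widehat\ell_t(i)}$.
> 4. Add $\chi_t\ell_t(I_t)$ to $W$.

**Theorem 5** *Suppose that $\alpha_A\le\alpha\le K$ for all $A$, and let $\sqrt{KT}\le B\le\sqrt{\alpha KT}$. Then* DUEL *has regret $O(B\log(KT))$ in every independent environment, and ranking regret $O\big(\frac{\alpha KT}{B}\log(KT)\big)$ in every environment.*

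Theorems 3, 4 and 5 determine the Pareto frontier, up to logarithmic factors, for $T\ge K^{22}$ and every graph with $\beta(G)=\Omega(\alpha K)$. It consists of the pairs
$$\big(B,\ \alpha KT/B\big),\qquad \sqrt{KT}\le B\le\sqrt{\alpha KT}.$$
Optimality in either scenario costs a factor $\sqrt\alpha$ in the other. This is consistent with Theorem 2 because the hard environments have $K^{\Omega(\log K)}$ exceptional sets when $|C|=\Omega(K)$.

DUEL takes exponential time. An efficient algorithm with its ranking guarantee would agnostically learn disjunctions (Kanade & Steinke, 2014).

## 5. Conclusion

For generalized sleeping regret, a learner need not know whether losses and awake sets are independent: one efficient algorithm attains the optimal worst-case rate in both scenarios, up to logarithmic factors. For ranking regret, that knowledge is worth a factor $\sqrt\alpha$.

We have not determined the optimal rate for intermediate $s$ when the graphs are dense, nor the frontier for graphs with $\beta(G)\ll\alpha K$. The constants and the horizon condition in Theorem 4 are large and were not optimized.

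## References

Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. Online learning with feedback graphs: Beyond bandits. In *COLT*, 2015.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

Bilodeau, B., Wang, L., and Roy, D. Adaptively exploiting d-separators with causal bandits. In *NeurIPS*, 2022.

Chatterji, N., Muthukumar, V., and Bartlett, P. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. In *AISTATS*, 2020.

Cohen, A., Hazan, T., and Koren, T. Online learning with feedback graphs without the graphs. In *ICML*, 2016.

Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S. Online learning with sleeping experts and feedback graphs. In *ICML*, 2019.

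Gaillard, P., Saha, A., and Dan, S. One arrow, two kills: A unified framework for achieving optimal regret guarantees in sleeping bandits. In *AISTATS*, 2023.

Ingster, Y., Tsybakov, A., and Verzelen, N. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.

Kanade, V. and Steinke, T. Learning hurdles for sleeping experts. *ACM Trans. Comput. Theory*, 2014.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

Liu, Z., Attias, I., and Roy, D. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. In *ICML*, 2024.

Mannor, S. and Shamir, O. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. In *NeurIPS*, 2021.

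Schneider, J. and Zimmert, J. Optimal cross-learning for contextual bandits with unknown context distributions. In *NeurIPS*, 2023.

Soni, A., Ju, P., Eryilmaz, A., and Shroff, N. An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability. arXiv:2603.26647, 2026.

Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*, 2021.

Wen, Y., Han, Y., and Zhou, Z. Stochastic contextual bandits with graph feedback: From independence number to MAS number. In *NeurIPS*, 2024.

Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A. ELIM

**Lemma 1** *Let a copy of* ELIM *be used only on awake sets in $\mathcal V$, and let $\kappa=\kappa(\mathcal V)$. Statements (a)–(c) hold whatever the observed losses are.*

*(a) A bracket reported at level $j$ has length at most $\epsilon_j$.*

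*(b) There are at most $2^j\kappa$ updates at level $j$.*

*(c) If there are at most $a$ updates at each level, the sum of $\epsilon_j$ over all updates is at most $40\sqrt{\Lambda\kappa a}$.*

*(d) Suppose that $\mathcal V$ is homogeneous and that each decision to update is made before the losses of that round are seen. With probability at least $1-2KTe^{-2\Lambda}$, the copy is* valid*: every query satisfies $L\le\nu_A^*\le\nu_A(I)\le U$.*

*Proof.* (a) Let $k$ minimize $\mu_k^-$ over $A$. Both $k$ and $I$ lie in $A'$, so their counts are at least $q$ and their intervals have length at most $\sqrt{8\Lambda/(q+1)}$. Since $\mu_I^-\le\mu_k^+$, we get $U-L\le2\sqrt{8\Lambda/(q+1)}\le\epsilon_j$.

(b) Level $j$ covers $2^j$ values of $q$, so it suffices to show that each value occurs in at most $\kappa$ updates. Such an update raises the count of $I$ from $q$ to $q+1$. Hence there are at most $K$ of them.

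Now fix both $q$ and $A$. The intervals are nested, so $A'$ only shrinks, and the counts only grow. Consequently, at each update with these values, $A''$ is contained in the previous such set with the out-neighbors of the previous recommendation removed.

By Turán's theorem, at least $|A''|(|A''|/\alpha_A-1)/2$ pairs in $A''$ are adjacent. Counting self-loops, some vertex therefore has at least $|A''|/(2\alpha_A)$ out-neighbors in $A''$. So $|A''|$ shrinks by a factor $1-1/(2\alpha_A)$ each time, and there are at most $1+2\alpha_A\log K\le4\alpha_A\log K$ such updates. Sum over $A\in\mathcal V$.

(c) With $y_j=2^j\kappa/a$,
$$\sum_j\min\{a,2^j\kappa\}\,\epsilon_j=\sqrt{32\Lambda\kappa a}\sum_j\min\{y_j^{1/2},y_j^{-1/2}\}\le\frac{2\sqrt{32\Lambda\kappa a}}{1-2^{-1/2}}\le40\sqrt{\Lambda\kappa a}.$$

(d) The observed losses of expert $i$, minus $\mu_i$, are martingale differences with range of length one. By the Azuma–Hoeffding inequality, each of the at most $KT$ confidence intervals misses its mean with probability at most $2e^{-2\Lambda}$. If none does, then $\mu_i\in[\mu_i^-,\mu_i^+]$ throughout, which implies validity. □

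## B. AUDIT

*Proof.* [Theorem 1] Given the awake sets, the loss vectors are independent with means $\nu_{A_t}$. Write $\nu_t=\nu_{A_t}$ and $\nu_t^*=\nu^*_{A_t}$. Let $\mathcal G$ be the event that:

- every copy $E_{v,u}$ with $u$ homogeneous is valid;
- for all $v$ and $n$, the sum of $\ell_t(I_t)-\nu_t(I_t)$ over the first $n$ rounds handled by $v$ is at most $\sqrt{\Lambda n}$.

At most $TH$ nodes and $TH^2$ pairs $(v,u)$ contain an occurring set. By Lemma 1(d) and the Azuma–Hoeffding inequality,
$$\mathbb P(\mathcal G^c)\le3KH^2T^2e^{-2\Lambda}\le(HT)^{-2}.$$

On $\mathcal G$, a homogeneous node raises no alarm, because both brackets contain $\nu_t^*$ and $U_t\ge\nu_t(I_t)$. So on $\mathcal G$ no node strictly below $\mathcal P$ is opened, and every alarm closes its node. Nodes strictly below $\mathcal P$ contribute at most $1$ to the expected regret in total.

Fix a node $v$ in or above $\mathcal P$. For a node $u$, let $N_u=|\{t:A_t\in u\}|$. Let $N=N_v\ge1$, and let $k_v$ be the sum of $\kappa(\lambda)$ over the nodes $\lambda\in\mathcal P$ in the subtree of $v$. Subadditivity gives $\kappa(v)\le k_v$. We prove that the expected regret in the rounds handled by $v$ is
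$$O\big(H\Lambda^{3/2}\sqrt{k_vN_v}\big).\tag{1}$$
By the Cauchy–Schwarz inequality, the sum of $\sqrt{k_vN_v}$ over the nodes of one depth is at most $\sqrt{T\sum_{\lambda\in\mathcal P}\kappa(\lambda)}$. Summing (1) over the $H$ depths then proves the theorem.

**Decomposition.** Sums over $t$ below run over the rounds handled by $v$. Let $u_t$ be the node drawn in step 2. Define three nonnegative quantities:

- $g_t=\epsilon_j$, where $j$ is the level reported by $E_{v,v}$;
- $e_t=\epsilon_j$ if $u_t\ne v$ and $E_{v,u_t}$ is updated at level $j$, and $e_t=0$ otherwise;
- $z_t=\max\{L_t-\nu_t^*,0\}$, where $L_t$ is the lower end of the bracket of $E_{v,v}$.

In a round without an alarm the two brackets intersect, so
$$U_t\le L_t+g_t+e_t\le\nu_t^*+z_t+g_t+e_t.$$
Also $W_v\le\sqrt{\Lambda N}$ after such a round. On $\mathcal G$, only the last round of $v$ can have an alarm. Therefore
$$\mathbb E\sum_t\big(\ell_t(I_t)-\nu_t^*\big)\le2+\sqrt{\Lambda N}+\mathbb E\sum_t(g_t+e_t+z_t).\tag{2}$$
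The left side is the expected regret of $v$, since whether $v$ handles round $t$ is decided before $\ell_t$ is seen.

**The terms $g_t$.** The value $g_t$ is determined before $u_t$ is drawn. With probability at least $1/H$ we have $u_t=v$, and then $E_{v,v}$ is updated. Lemma 1(c) gives
$$\mathbb E\sum_tg_t\le40H\sqrt{\Lambda k_vN}.$$

**The terms $e_t$.** A local copy has at most $a_{v,u}$ updates at each level, where $a_{v,u}$ is its final allowance. Each nonzero final allowance comes from a different draw of $\omega$. By Lemma 1(c),
$$\mathbb E\sum_te_t\le40\sqrt{\Lambda k_v}\sum_{n=1}^N\mathbb E\min\Big\{\sqrt T,\frac1{\omega\sqrt n}\Big\}\le80(1+\log T)\sqrt{\Lambda k_vN},$$
where we used $\mathbb E\min\{T,1/\omega\}=1+\log T$.

**The terms $z_t$.** If $v\in\mathcal P$, then $z_t=0$ on $\mathcal G$. Assume that $v$ is strictly above $\mathcal P$, and let $\lambda_t\in\mathcal P$ contain $A_t$. Since $z_t$ is determined before $u_t$ is drawn,
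$$\mathbb E\sum_tz_t\le H\,\mathbb E\sum_tz_t\,\mathbb I\{u_t=\lambda_t\}.\tag{3}$$

Draw the pairs $(u,\omega)$ in advance, separately for each node and round. Condition on all losses and all draws except the variables $\omega$ of node $v$. This fixes the time at which $v$ opens. It also fixes the trajectory of $E_{v,v}$, which is updated exactly when $u_t=v$. Continue this trajectory as though $v$ were never closed. Then $z_t$ is a fixed number for every round $t$ after the opening with $A_t\in v$.

Fix $j\ge1$. Call such a round a *$j$-round* if $u_t=\lambda_t$ and $z_t>\epsilon_j$. For each $\lambda$ containing an occurring set, put $m_\lambda=2^j\kappa(\lambda)$. Cut the $j$-rounds of $\lambda$ into consecutive blocks of $2m_\lambda$ rounds, the last of which may be incomplete. Call a complete block *lucky* if some round in its first half has $\omega\le(m_\lambda N)^{-1/2}$. Blocks are lucky independently, each with probability at least
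$$1-e^{-\sqrt{m_\lambda/N}}\ge\tfrac12\sqrt{m_\lambda/N}.\tag{4}$$

We claim that on $\mathcal G$, node $v$ is closed by the end of any lucky block. Suppose not. Then $a_{v,\lambda}\ge m_\lambda$ throughout the second half of the block. In each of those rounds $E_{v,\lambda}$ reports a level below $j$. Otherwise, by validity and Lemma 1(a), its upper end would be at most $\nu_t^*+\epsilon_j<L_t$, which raises an alarm. By Lemma 1(b), this copy has at most $m_\lambda-1$ updates in total at levels below $j$. Its allowance therefore permits an update in each of the $m_\lambda$ rounds of the second half. That exceeds the total just stated, which proves the claim.

Order the complete blocks of all $\lambda$ by their last round. Call a block *counted* if no earlier block is lucky. By independence, the expected sum over counted blocks of their probabilities of being lucky equals the probability that some block is lucky. So (4) gives
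$$\mathbb E\sum_{\text{counted blocks}}\sqrt{m_\lambda}\le2\sqrt N.$$
On $\mathcal G$, the $j$-rounds handled by $v$ lie in the counted blocks and in at most one further block for each $\lambda$. That block contributes at most $\min\{2m_\lambda,N_\lambda\}\le\sqrt{2m_\lambda N_\lambda}$ rounds. Since $\epsilon_j\sqrt{m_\lambda}=\sqrt{32\Lambda\kappa(\lambda)}$,
$$\mathbb E\big[\mathbb I_{\mathcal G}\,\epsilon_j\cdot\#\{j\text{-rounds handled by }v\}\big]\le4\sqrt{32\Lambda k_vN}+8\sum_\lambda\sqrt{\Lambda\kappa(\lambda)N_\lambda}\le31\sqrt{\Lambda k_vN}.$$

Finally, let $j^*=\lceil\log_2T\rceil$. Since $z_t\le1<\epsilon_0$,
$$z_t\le\epsilon_{j^*}+\sqrt2\sum_{j=1}^{j^*}\epsilon_j\,\mathbb I\{z_t>\epsilon_j\}.$$
Moreover $N\epsilon_{j^*}\le\sqrt{32\Lambda N}$, and $\mathcal G^c$ contributes at most $1$ to the right side of (3). Thus (3) is $O(H\log T\sqrt{\Lambda k_vN})$. Substituting the three bounds into (2) gives (1). □

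*Proof.* [Theorem 2] Let $D=\lceil3\log_2T\rceil$, so that $H=D+1$. Except with probability at most $1/T$, distinct occurring sets receive distinct strings. Condition on the awake sets and on such strings. Every leaf then contains at most one occurring set and is homogeneous.

The pruning made of all leaves has $\sum_\lambda\kappa(\lambda)\le\sum_{A\in\mathcal A}\lceil4\alpha_A\log K\rceil$.

For a second pruning, split exactly those internal nodes that contain an occurring exceptional set. There are at most $sD$ of them, so the pruning has at most $sD+1$ nodes. Each is a leaf or contains no occurring exceptional set, and so is homogeneous. This pruning has $\sum_\lambda\kappa(\lambda)\le K(sD+1)$.

Apply Theorem 1 to the better of the two. Each round traverses one path, makes two queries and performs at most one update, which gives the running time. □

## C. Lower bound on generalized sleeping regret

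*Proof.* [Theorem 3] Give $A$ probability $p_A=\alpha_A/\sum_{A'\in\mathcal A}\alpha_{A'}$. Fix $A$, and let
$$n=\lfloor Tp_A\rfloor\ge K^2\alpha_A,\qquad d=\max\{\alpha_A,2\},\qquad\Delta=\tfrac18\sqrt{d/n}.$$
Choose $J\subseteq A$ of size $d$, independent if $\alpha_A\ge2$. Experts outside $J$ have loss $1$, and those in $J$ have independent Bernoulli losses. Under $P_0$ their means are all $1/2$. Under $P_i$, for $i\in J$, the mean of $i$ is $1/2-\Delta$ instead. Put prior mass $1/2$ on $P_0$ and $1/(2d)$ on each $P_i$.

Consider $n$ visits to $A$. Let $N_i$ and $O_i$ count the plays and the observations of $i$, and let $N'$ count the plays outside $J$. If $d\ge3$ and $\mathbb E_0N'\ge n/d$, the regret under $P_0$ is at least $n/(2d)\ge\sqrt{dn}/2$.

Otherwise $\sum_{i\in J}\mathbb E_0O_i\le2n$. This is immediate for $d=2$, and follows from $O_i\le N_i+N'$ for $d\ge3$. Since $\mathrm{KL}(P_0\|P_i)\le4\Delta^2\mathbb E_0O_i$, Pinsker's and Jensen's inequalities give
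$$\frac1d\sum_{i\in J}\mathbb E_iN_i\le\frac nd+2n\Delta\sqrt{n/d}\le\frac{3n}4.$$
In both cases the Bayesian regret is at least $\sqrt{dn}/64$.

Use these priors independently for all $A$. Given the sequence of awake sets, the rounds of other sets carry no information about $A$. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $A$ is visited at least $n$ times with that probability. Regret is nonnegative in every round, so summing over $A$ proves the bound. If the sets are disjoint, all losses can be drawn independently of the awake set. □

## D. Lower bound on ranking regret

This section proves Theorem 4. Assume $\beta(G)>0$ and take $C,J$ attaining it. Remove one vertex if necessary so that $n=|C|$ is even, and let $d=|J|$. Then $nd\ge\beta(G)/2$.

It suffices to treat $B\le\sqrt{ndT}$. Indeed, for any algorithm, either some independent environment has regret above $\sqrt{ndT}$, or the case $B=\sqrt{ndT}$ applies. Either way the ranking regret is $\Omega(\sqrt{ndT})$ in some environment with an optimal ranking. This proves the claim for larger $B$, and also the last sentence of the theorem.

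Since $K\ge|C|\ge c_0\log K$, a large $c_0$ makes $K$, $n$ and $n/\log K$ as large as we wish. We use this without further comment.

**Parameters.** Let $r=\lceil8\log_2K\rceil\le n/100$. A *half* is a subset of $C$ of size $n/2$. Let
$$\delta=\binom{n/2}{r}\Big/\binom nr.$$
This is the probability that a uniform $r$-subset of $C$ lies in a given half. It is also the probability that a uniform half contains a given $r$-subset. From $0.49^r\le\delta\le2^{-r}$ we get
$$K^{-9}\le\delta\le K^{-8},\qquad0.51^r\le\delta^{0.9}.\tag{5}$$

Let $k=15$. Call a tuple of halves $(S_1,\dots,S_k)$ *atypical* if $|S_1\cap\dots\cap S_k|>0.51^kn$. For a fixed $F\subseteq C$ and a uniform half $S$, Hoeffding's inequality for sampling without replacement gives $\mathbb P(|F\cap S|\ge|F|/2+y)\le e^{-4y^2/n}$. Apply this to the successive intersections with $y=0.01\cdot0.51^kn$. For independent uniform halves we obtain
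$$\mathbb P(\text{atypical})\le ke^{-c_1n},\tag{6}$$
where $c_1=4(0.01\cdot0.51^k)^2$. Set
$$c_2=\frac{c_1}{16k^2},\qquad\Delta=\frac{c_2nd}{512\,\delta B},\qquad m=\frac{c_2n}{\Delta^2},\qquad q=\frac m{32\delta}=\frac{16B}{d\Delta}.$$
The range $\sqrt T\le B\le\sqrt{ndT}$ gives $(c_2/512)^2nd\,\delta^{-2}\le\Delta^2T\le K^4\delta^{-2}$. Together with (5) and $T\ge K^{22}$, this yields
$$\Delta\le\tfrac18,\qquad\Delta^2T\le\delta^{-5/2},\qquad q\ge\delta^{3/2}T,\qquad8\le m\le\delta T/4.\tag{7}$$

**Environments.** The awake set is $A_t=x_t\cup J$, where $x_t$ is a uniform $r$-subset of $C$. Every expert of $C$ has constant loss $1/2-\Delta$, and experts outside $C\cup J$ have loss $1$.

Under $P_0$, the experts of $J$ have independent Bernoulli$(1/2)$ losses. This environment is independent, and each play in $J$ costs $\Delta$. So some $i\in J$ is played at most $B/(d\Delta)=q/16$ times in expectation. Fix this $i$. Its loss is observed only when it is played.

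For a half $S$, environment $P_S$ differs from $P_0$ only in that $i$ has mean $1/2-2\Delta$ when $x_t\subseteq S$. The ranking that lists $C\setminus S$, then $i$, then the rest is optimal in every awake set.

**Truncated likelihood ratios.** Let $N_t$ count the plays of $i$ up to and including round $t$. Let $N_t^S$ count those made in rounds whose subset lies in $S$. Define
$$b_t=\mathbb I\{I_t=i,\ N_t\le q\},\qquad h_t^S=b_t\,\mathbb I\{x_t\subseteq S,\ N_t^S\le m\}.$$
Then $\sum_tb_t\le q$ and $\sum_th_t^S\le m$. Let $\xi_t=1-2\ell_t(i)$. Under $P_0$, this is a uniform sign independent of the past, of $x_t$ and of $I_t$. Hence
$$M_t^S=\prod_{t'\le t}\big(1+4\Delta\xi_{t'}h_{t'}^S\big)$$
is a positive $P_0$-martingale with mean one. On the event $\{N_T\le q,\ N_T^S\le m\}$, the variable $M_T^S$ is the likelihood ratio of the observed history under $P_S$ and $P_0$.

We use the following standard fact. If $f_t$ is determined before $\xi_t$, then the process $\exp\big(\sum_{t'\le t}(f_{t'}\xi_{t'}-f_{t'}^2/2)\big)$ is a $P_0$-supermartingale. With $f_t=4k\Delta h_t^S$ and $1+y\le e^y$, it gives
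$$\mathbb E_0\big[(M_t^S)^k\big]\le e^{8k^2\Delta^2m}=e^{c_1n/2}.\tag{8}$$

**Lemma 2** *Let $w$ be a distribution on halves that is at most $1/\delta$ times the uniform distribution, and let $Z_t^w=\sum_Sw(S)M_t^S$. Then for every $t\le T$,*
$$\mathbb E_0\big[Z_t^w\,\mathbb I\{Z_t^w>2\}\big]\le\delta^{3/2}.$$

*Proof.* Write $Z=Z^w$, and let $\tau$ be the first time at which $Z$ exceeds $2$. Since $1+4\Delta\le3/2$, we have $Z_\tau\le3$. By optional stopping,
$$\mathbb E_0[Z_t\mathbb I\{Z_t>2\}]\le\mathbb E_0[Z_t\mathbb I\{\tau\le t\}]=\mathbb E_0[Z_\tau\mathbb I\{\tau\le t\}]\le3P_0(\tau\le T).\tag{9}$$
The increments are $Z_t-Z_{t-1}=4\Delta\xi_t\gamma_t$, where
$$\gamma_t=\sum_Sw(S)M_{t-1}^Sh_t^S\le b_tY_t,\qquad Y_t=\sum_Sw(S)M_{t-1}^S\,\mathbb I\{x_t\subseteq S\}.$$

The variable $Y_t$ does not depend on the learner's choice in round $t$, and $x_t$ is independent of the past. Expanding the $k$th power therefore gives
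$$\mathbb E_0[Y_t^k\mid\text{past}]\le\sum_{S_1,\dots,S_k}\Big(\frac{|S_1\cap\dots\cap S_k|}n\Big)^r\prod_{j=1}^kw(S_j)M_{t-1}^{S_j}.$$
The typical tuples contribute at most $0.51^{kr}Z_{t-1}^k$. By (5), this is at most $2^k\delta^{0.9k}$ on $\{\tau\ge t\}$. By (6), (8) and Hölder's inequality, the expected contribution of the atypical tuples is at most $\delta^{-k}ke^{-c_1n/2}$. This is at most $\delta^{0.9k}$, because $\delta\ge K^{-9}$ and $n/\log K$ is large. Thus
$$\mathbb E_0\big[Y_t^k\,\mathbb I\{\tau\ge t\}\big]\le(2^k+1)\,\delta^{0.9k}.\tag{10}$$

Let $V=16\Delta^2\sum_{t\le\tau\wedge T}\gamma_t^2$ and $\theta=\delta^{2/3}$. Distinguishing $Y_t\le\theta$ from $Y_t>\theta$ gives $\gamma_t^2\le b_t\theta^2+Y_t^k\theta^{2-k}$. Hence
$$V\le16\Delta^2q\theta^2+16\Delta^2\theta^{2-k}\sum_{t\le\tau\wedge T}Y_t^k.$$
The first term equals $c_2n\delta^{1/3}/2$, which is at most $\delta^{1/5}/2$ since $n\le\delta^{-1/8}$. By (7) and (10), the second term has expectation at most
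$$16(2^k+1)\,\delta^{-5/2-26/3+27/2}=16(2^k+1)\,\delta^{7/3}\le\delta^2.$$
Markov's inequality gives $P_0(V>\delta^{1/5})\le2\delta^{9/5}$.

Now apply the supermartingale with $f_t=4\Delta\gamma_t\delta^{-1/5}$, stopped at $\tau$. Since $Z_\tau-Z_0>1$,
$$P_0(\tau\le T,\ V\le\delta^{1/5})\le\exp(-\delta^{-1/5}/2)\le\delta^2.$$
So (9) is at most $3(2\delta^{9/5}+\delta^2)\le\delta^{3/2}$. □

*Proof.* [Theorem 4] Consider a uniform half $S$ and an independent history drawn from $P_0$. Let $\mathbb Q$ be the joint law with density $M_T^S$ with respect to this product law.

By Lemma 2 for the uniform distribution, and Markov's inequality under $P_0$,
$$\mathbb Q(N_T>q)\le2P_0(N_T>q)+\delta^{3/2}\le\tfrac18+\delta^{3/2}.\tag{11}$$

Next we show that the learner cannot steer its samples toward $S$. For an $r$-subset $x$, let $w_x$ be uniform on the halves containing $x$. It satisfies the hypothesis of Lemma 2, and the average of $M_{t-1}^S\mathbb I\{x\subseteq S\}$ over a uniform half is $\delta Z_{t-1}^{w_x}$. By the martingale property,
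$$\mathbb E_{\mathbb Q}[h_t^S]=\operatorname*{avg}_S\,\mathbb E_0[M_{t-1}^Sh_t^S]\le\delta\,\mathbb E_0\big[b_tZ_{t-1}^{w_{x_t}}\big]\le2\delta\,\mathbb E_0[b_t]+\delta\,\mathbb E_0\big[Z_{t-1}^{w_{x_t}}\,\mathbb I\{Z_{t-1}^{w_{x_t}}>2\}\big].$$
Since $x_t$ is independent of the first $t-1$ rounds, Lemma 2 bounds the last expectation by $\delta^{3/2}$. Summing over $t$ and using (7),
$$\mathbb E_{\mathbb Q}\sum_th_t^S\le2\delta q+\delta^{5/2}T\le3\delta q=\frac{3m}{32}.$$
If $N_T\le q$ and $N_T^S>m$, then $\sum_th_t^S=\lfloor m\rfloor\ge m/2$. This event therefore has $\mathbb Q$-probability at most $3/16$. Combining with (11),
$$\operatorname*{avg}_SP_S(N_T\le q,\ N_T^S\le m)=\mathbb Q(N_T\le q,\ N_T^S\le m)\ge\tfrac58.$$
The equality holds because $M_T^S$ is the true likelihood ratio on this event.

Fix a half $S$ with $P_S(N_T^S\le m)\ge5/8$. The number $X$ of rounds with $x_t\subseteq S$ is binomial with mean $\delta T\ge32$. By Chebyshev's inequality, $P_S(X<\delta T/2)\le1/8$. So with probability at least $1/2$,
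$$X-N_T^S\ge\delta T/2-m\ge\delta T/4.$$
Each of these $X-N_T^S$ rounds has regret at least $\Delta$ against the optimal ranking, and no round has negative regret. Therefore
$$R_T^{\rm rank}\ge\frac{\Delta\delta T}8=\frac{c_2}{4096}\cdot\frac{ndT}B.\qquad\square$$

## E. DUEL

We use Lemma 5 of Alon et al. (2015) in the following form. Consider a directed graph with all self-loops, at most $K$ vertices and independence number at most $\alpha$. If a distribution $\pi$ on its vertices has all entries at least $\varepsilon\in(0,1/2)$, then
$$\sum_i\frac{\pi(i)}{\sum_{k\to i}\pi(k)}\le4\alpha\log\frac{4K}\varepsilon.$$

*Proof.* [Theorem 5] Consider an adviser with initial weight $w$ and recommendations $f_t$. Over any initial segment of the rounds with $\chi_t=-1$, exponential weights satisfy
$$\sum_t\big(\langle\bar p_t,\widehat\ell_t\rangle-\widehat\ell_t(f_t)\big)\le\frac{\log(1/w)}\eta+\frac\eta2\sum_t\sum_i\bar p_t(i)\widehat\ell_t(i)^2.$$
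The estimates are conditionally unbiased, $\bar p_t\le2p_t$, and $p_t\ge1/(KT)$ on $A_t$. So the lemma bounds the conditional expectation of each inner sum by $8\alpha\Lambda$. For every stopping time $\tau\le T$, it follows that
$$\mathbb E\sum_{t\le\tau:\,\chi_t=-1}\big(\ell_t(I_t)-\ell_t(f_t)\big)\le\frac{\alpha T}B\log\frac1w+4\Lambda B+1.\tag{12}$$
From now on, let $\tau$ be the first round after which $W>42\sqrt{\Lambda KT}$, or $T$ if there is none. Write $\nu_t=\nu_{A_t}$ and $\nu_t^*=\nu_{A_t}^*$.

**Independent environments.** Let $f_t$ be the recommendation of ELIM. By Lemma 1, with probability at least $1-1/T$,
$$\sum_{t:\,\chi_t=1}\big(\nu_t(f_t)-\nu_t^*\big)\le40\sqrt{\Lambda KT}.\tag{13}$$
For $t\le\tau$, write the increment of $W$ as
$$\chi_t\big(\nu_t(I_t)-\nu_t^*\big)+\chi_t\big(\ell_t(I_t)-\nu_t(I_t)+\nu_t^*\big).$$
The partial sums of the first terms are at most the left side of (13). The second terms are martingale differences in $[-1,1]$, so their partial sums stay below $\sqrt{2\Lambda T}$ with probability at least $1-1/T$. Hence $\mathbb P(\tau<T)\le2/T$.

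Up to time $\tau$ the signs are uniform and independent of $(A_t,f_t)$. The expected sum of $\nu_t(f_t)-\nu_t^*$ over rounds $t\le\tau$ is therefore the same for both signs. It follows that $\mathbb E\sum_{t\le T}(\nu_t(f_t)-\nu_t^*)=O(\sqrt{\Lambda KT})$. Add (12), with stopping time $T$ and $w=1/2$. Since $\alpha T/B\le B$, the regret is $O(\Lambda B)$.

**Arbitrary environments.** Let $f_t=\sigma(A_t)$ for a ranking $\sigma$. Since $\mathbb E\sum_{t\le\tau}\chi_t\ell_t(f_t)=0$,
$$\mathbb E\sum_{t:\,\chi_t=1}\big(\ell_t(I_t)-\ell_t(f_t)\big)=\mathbb E[W_\tau]+\mathbb E\sum_{t\le\tau:\,\chi_t=-1}\big(\ell_t(I_t)-\ell_t(f_t)\big).$$
Here $W_\tau\le42\sqrt{\Lambda KT}+1$ is the value of $W$ after round $\tau$. Apply (12) with $w=1/(2\cdot K!)$, once at $\tau$ and once at $T$. The total regret against $\sigma$ is
$$O\Big(\sqrt{\Lambda KT}+\frac{\alpha KT\log K}B+\Lambda B\Big).$$
This is $O(\Lambda\alpha KT/B)$, because $\sqrt{KT}\le B\le\alpha KT/B$. □
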